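# Oracle power for high-dimensional mean tests with many arbitrary spikes under symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the one-sample test for a high-dimensional mean vector when the noise has $k$ strong spikes in an unknown subspace. An oracle would project the spikes out. We show that, under centrally symmetric noise, the oracle can be matched without any model for the spikes: they may have any size, no moments, and any dependence on the remaining noise. Our test keeps its level in finite samples. Its power is established for means that are orthogonal to the spikes, or whose spiked component is small on the scale of the spikes. Given bounds on $k$ and on the spectrum of the remaining noise, which needs only two moments, the test attains the oracle's worst-case detection rate for $k$ up to a constant fraction of the sample size $n$. It attains the oracle's limiting power if $k=o(n)$, the remaining noise meets a non-spiked eigenvalue condition and a uniform integrability condition, and a tuning integer lies in a stated range. For skewed noise with bounded kurtosis, under the same eigenvalue and tuning conditions, a second test has at least the oracle's limiting power against every mean vector. The condition $k=o(n)$ is necessary, even for Gaussian data.

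**Keywords** Cross-data matrix · Data transformation · Heavy tails · Large $p$ small $n$ · Randomization test · Spiked model

## 1 Introduction

This paper concerns inference on a mean vector whose dimension $p$ may far exceed the sample size $n$. Let $x_l=\mu+\varepsilon_l$, $l=1,\ldots,n$, where the $\varepsilon_l$ are independent copies of a $p$-variate noise vector $\varepsilon$. The problem is to test

$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\neq0. \tag{1}$$

Suppose for the moment that $\varepsilon$ has mean zero and covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$ and orthonormal eigenvectors $h_1,\ldots,h_p$. The statistic of Bai and Saranadasa (1996) and Chen and Qin (2010) has null variance $2\operatorname{tr}(\Sigma^2)/\{n(n-1)\}$. In the strongly spiked eigenvalue model of Aoshima and Yata (2018), a few eigenvalues inflate this variance. Their remedy is to transform the data.

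Let $\mathcal L$ be a subspace of dimension at most $k$ that carries the spikes, and let $A$ be the orthogonal projection onto $\mathcal L^\perp$. Write

$$f_l=(I_p-A)\varepsilon_l,\qquad e_l=A\varepsilon_l,\qquad \mu_*=A\mu,\qquad \Delta_*=\|\mu_*\|^2,$$

$$\Sigma_*=E(e_1e_1^T),\qquad \lambda_*=\lambda_{\max}(\Sigma_*),\qquad \Psi=\operatorname{tr}(\Sigma_*^2),\qquad K_{1*}=\frac{2\Psi}{n(n-1)}.$$

An oracle who knows $\mathcal L$ can use

$$T_{DT}=\frac1{n(n-1)}\sum_{l\ne l'}x_l^TAx_{l'}.$$

When the transformed noise is not spiked, the resulting test has, under mild conditions, the asymptotic power

$$\Phi\big(\Delta_*/K_{1*}^{1/2}-z_\alpha\big), \tag{2}$$

where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. We call (2) the *oracle power*.

Ishii et al. (2019) attained (2) by estimating the eigenstructure. They assumed that:

- $k$ is fixed and the spiked eigenvalues are separated;
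- the principal components have the mixed moments of independent variables up to order four;
- $\|\mu\|^2=O(\Delta_*)$;
- $\lambda_1^2=o(n\Psi)$.

**Remark 1** A factor that loads on all variables gives $\lambda_1\asymp p$. If $\Psi\asymp p$, the last condition then becomes $p=o(n)$. So the strongest spikes, whose removal would help most, are excluded whenever $p\ge n$.

Wang and Xu (2018) found that the size of $p/n^2$ governs the behavior of estimated projections. The closest work to ours is Wang (2027), which treats the two-sample form of the problem. It shows that tests based on one nonnegative quadratic form can fall short of the oracle power when $kp/n^2$ does not vanish. It also recovers the oracle power against shifts orthogonal to the spikes, for a bounded remaining spectrum, in two settings. The first is Gaussian data with $k=o(n^{1/2})$. The second has $k=o\{(n/\log n)^{1/2}\}$, factors with $2+\epsilon$ moments (six when $k$ grows), and a remaining noise made of independent sub-Gaussian variables with random scales. For $p$ proportional to $n$, Li et al. (2020) and Robinson and Latimer (2025) optimized regularized versions of Hotelling's test.

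All these results model the noise that is to be removed, whereas the oracle never looks at it. We ask whether such a model is needed, and how many spikes can be removed at no cost. Our answers are as follows.

1. Under symmetric noise, no further assumption on the $f_l$ is needed for shifts orthogonal to $\mathcal L$. The oracle's worst-case rate is attained for $k\le c_1n$ (Theorem 1). The oracle power is attained when $k=o(n)$ and $(k+1)\lambda_*^2=o(\Psi)$, under a uniform integrability condition and with suitable tuning (Theorem 2). Both theorems also allow a limited component of $\mu$ in $\mathcal L$.
2. Without symmetry, bounded kurtosis gives at least the oracle power against every $\mu$, in the same range of $k$ (Theorem 3).
3. If $k/n\to c\in(0,1)$, every test loses a factor $1-c$ in the standardized signal, even for Gaussian data (Theorem 4).

The construction draws on several known ideas. Inner products between disjoint subsamples come from the cross-data-matrix method of Yata and Aoshima (2010). Our substitute for $A$ is a ridge form of the skeleton approximation of Goreinov et al. (1997), and Wang (2027) also removes spikes by a Schur complement. The self-normalizing effect of symmetry on Hotelling's statistic goes back to Eaton and Efron (1970). We calibrate by changing the signs of blocks, as in Canay et al. (2017), and we use the small-ball method of Mendelson (2015). The main new step is an exact resolvent formula for the statistic, through which the spikes enter the null error bounds only by their rank.

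Section 2 treats symmetric noise and Sect. 3 treats skewed noise. Section 4 gives the lower bound, and Sect. 5 gives applications. Auxiliary lemmas are in Appendix 1 and the proofs are in Appendix 2.

## 2 High-dimensional one-sample test under symmetric noise

### 2.1 Assumptions

Throughout, $E\|e_1\|^2<\infty$, $\Psi>0$, and $\alpha\in(0,1)$ is fixed. The vectors $f_l$ need not have a mean. The dimension and all parameters may depend on $n$, and limits are taken as $n\to\infty$. The basic assumption of this section is central symmetry:

**(A-i)** $\varepsilon$ and $-\varepsilon$ have the same distribution.

The asymptotic results use a tuning integer $q$ and the following conditions:

**(A-ii)** $(k+1)/q\to0$, $\ q/n\to0$ and $\ q\lambda_*^2/\Psi\to0$.

**(A-iii)** The variables $(e_1^Te_2)^2/\Psi$ are uniformly integrable in $n$.

A sequence $q$ satisfying (A-ii) exists if and only if $k=o(n)$ and $(k+1)\lambda_*^2=o(\Psi)$. For fixed $k$, this is the usual non-spiked condition on $\Sigma_*$. If $\lambda_*^2/\Psi=O(1/n)$, then $q=\lfloor n/\log n\rfloor$ serves for every $k=o(n/\log n)$, so $k$ need not be estimated. Condition (A-iii) holds, for example, when $e_1$ is multivariate $t$ with any fixed degrees of freedom above two.

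To measure the component of $\mu$ in $\mathcal L$ without moments, fix $c_0\in(0,1)$ and let $\eta\ge0$ satisfy

$$P\big(\eta|w^T\varepsilon|\ge|w^T\mu|\big)\ge c_0\quad\text{for all }w\in\mathcal L. \tag{3}$$

Put $\lambda_0=(\Psi/q)^{1/2}$. We consider alternatives such that

**(A-iv)** (3) holds with $\eta^2\lambda_0=o(\Delta_*+K_{1*}^{1/2})$.

**Remark 2** If $\mu\perp\mathcal L$, then (A-iv) holds with $\eta=0$, whatever the law of $f_1$. If $\mathcal L$ is spanned by $h_1,\ldots,h_k$ and the projections of $f_1$ have bounded kurtosis, the Paley–Zygmund inequality gives (3), for a suitable $c_0$, with $\eta^2=2\sum_{j\le k}(h_j^T\mu)^2/\lambda_j$. Under (A-ii), condition (A-iv) then covers the alternatives of Ishii et al. (2019), for which $\Psi=O(\lambda_k^2)$ and $\|\mu\|^2=O(\Delta_*)$.

### 2.2 Data transformation

For $m\times p$ matrices $U,V$ and a number $\kappa>0$, define

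$$\hat A(U,V)=I_p-V^TG^T(\kappa^2I_m+GG^T)^{-1}U,\qquad G=UV^T. \tag{4}$$

The cross-data matrix $G$ contains no squared norm of an observation. This is why we need no control of $\|e_l\|^2$.

Let $J\ge2$ and $m=\lfloor n/(J+4)\rfloor$. Divide the sample into $J$ blocks of size $m$ and a pilot sample of size $4m$, and ignore any remaining observations. For block $b$, let $\bar x_b$ be its mean and let $U_b$ be the $m\times p$ matrix with rows $(x_l-\bar x_b)^T$.

From the pilot sample, form $2m$ disjoint differences $(x_l-x_{l'})/2^{1/2}$. Arrange them as the rows of two $m\times p$ matrices $U_0$ and $V_0$. Except in Theorem 1, we take

$$J=\lceil(n/q)^{1/4}\rceil,\qquad \kappa=\hat\kappa=\Big\{\frac1q\sum_{j>q}\sigma_j^2(U_0V_0^T)\Big\}^{1/2}, \tag{5}$$

where $\sigma_j$ is the $j$th largest singular value. If this expression is zero, we put $\hat\kappa=1$.

### 2.3 Test procedure and its finite-sample properties

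For $s\in\{-1,1\}^J$, let

$$\hat T(s)=\frac1{J(J-1)}\sum_{b\ne c}s_bs_c\,\bar x_b^T\hat A(U_b,U_c)\bar x_c .$$

The test statistic is $\hat T=\hat T(\mathbf 1)$, where $\mathbf 1=(1,\ldots,1)^T$. Each pair of block means is transformed by the residuals of the *same* two blocks. Thus an extreme observation that distorts a mean also supplies the direction needed to remove the distortion. We test (1) by

$$\text{rejecting }H_0\iff 2^{-J}\#\{s:\hat T(s)\ge\hat T(\mathbf 1)\}\le\alpha. \tag{6}$$

**Proposition 1** *Assume (A-i). With $\kappa$ fixed or $\kappa=\hat\kappa$, the test (6) has size at most $\alpha$.*

**Theorem 1** *For every $\alpha,\beta,c_0\in(0,1)$ there are an integer $J$ and positive constants $c_1,C_1,C_2$ with the following property. Let $1\le k\le c_1n$, $\psi>0$ and $\kappa=C_1m(\psi/k)^{1/2}$. Assume (A-i), (3) and*

$$\Psi+k\lambda_*^2\le\psi,\qquad \eta^2(\psi/k)^{1/2}\le c_1\Delta_*,\qquad \Delta_*\ge C_2\psi^{1/2}/n.$$

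*Then the test (6) has power at least $1-\beta$.*

For $p\ge2k$ and $\alpha+\beta<1$, the order $\psi^{1/2}/n$ cannot be improved over this class. It is already necessary when $\mathcal L$ is known and the noise is Gaussian with $\Sigma_*$ proportional to $A$ (Baraud 2002).

### 2.4 Asymptotic size and power

**Theorem 2** *Assume (A-i) to (A-iv), and use (5). Then*

$$\hat T=T_{DT}+o_P(K_{1*}^{1/2}+\Delta_*),$$

*and the test (6) satisfies*

$$\text{Size}=\alpha+o(1),\qquad \text{Power}=\Phi\big(\Delta_*/K_{1*}^{1/2}-z_\alpha\big)+o(1).$$

**Remark 3** For example, let $p\ge n$ and let $e_1$ be multivariate $t$ with three degrees of freedom and $\Sigma_*=A$. Add $\lfloor n^{0.99}\rfloor$ Cauchy factors of any sizes, depending on $e_1$ in any way that respects (A-i). Against shifts orthogonal to them, these factors cost no limiting power.

We make no claim about the power of (6) when (A-iv) fails. We also do not choose $q$ from the data, whereas Wang (2027) gives data-driven choices of the number of components.

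## 3 High-dimensional one-sample test under skewed noise

If symmetry is dropped, some condition on the spikes is unavoidable, by the argument of Bahadur and Savage (1956). The mixture

$$(1-t)N_p(\mu,I_p)+tN_p\big(-(1-t)\mu/t,\ I_p\big)$$

has mean zero, one spike, and standard Gaussian remaining noise. As $t\to0$, it tends to $N_p(\mu,I_p)$ in total variation. A test of level $\alpha$ for all such laws therefore has power at most $\alpha$ at $N_p(\mu,I_p)$. We assume bounded kurtosis:

**(A-v)** $\varepsilon$ has mean zero and covariance matrix $\Sigma$, and $\mathcal L$ is spanned by $h_1,\ldots,h_k$. For a fixed $C_0\ge3$, $\ E(w^T\varepsilon)^4\le C_0(w^T\Sigma w)^2$ for all $w\in\mathbb R^p$.

This follows from the moment condition of Ishii et al. (2019) when the fourth moments there are bounded uniformly.

To avoid bias from skewness, we now compute the transformation from the pilot sample alone. With $G_0=U_0V_0^T$, $\hat A_0=\hat A(U_0,V_0)$ and $\kappa=\hat\kappa$, put

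$$\hat B=\frac{\hat A_0+\hat A_0^T}2+\frac\kappa2\Big\{U_0^T(\kappa^2I_m+G_0G_0^T)^{-1}U_0+V_0^T(\kappa^2I_m+G_0^TG_0)^{-1}V_0\Big\},$$

$$\tilde T(s)=\frac1{J(J-1)}\sum_{b\ne c}s_bs_c\,\bar x_b^T\hat B\bar x_c,\qquad \Theta=\sum_{j=1}^p\frac{\lambda_0(\lambda_0+\lambda_j)}{\lambda_0^2+\lambda_j^2}(h_j^T\mu)^2 .$$

**Theorem 3** *Assume (A-ii) and (A-v), and use (5). For every sequence of mean vectors, the test (6) with $\tilde T$ in place of $\hat T$ satisfies*

$$\text{Size}=\alpha+o(1),\qquad \text{Power}=\Phi\big(\Theta/K_{1*}^{1/2}-z_\alpha\big)+o(1),$$

*and $\Theta\ge\Delta_*$ for all large $n$. Under (A-i), its size is at most $\alpha$ in finite samples.*

**Remark 4** If $\Psi=O(\lambda_k^2)$ and $\|\mu\|^2=O(\Delta_*)$, then $\Theta=\Delta_*\{1+o(1)\}$, and the power is that in Theorem 2 of Ishii et al. (2019). Theorem 3 needs no bound on $\lambda_1$, no eigenvalue gap and no condition on $\mu$. It also lets $k$ grow.

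## 4 The number of removable spikes

Consider the Gaussian models $N_p(\mu,I_p+B^TB)$, where $B$ is an unknown $k\times p$ matrix of rank $k$ and $B\mu=0$. With $\mathcal L$ the row space of $B$, we have $\Sigma_*=A$ and $\Psi=p-k$.

**Theorem 4** *Let $p>n$, $k/n\to c\in(0,1)$ and $\Delta/K_{1*}^{1/2}\to\delta\in(0,\infty)$. For any tests $\phi_n$ that have level $\alpha$ at $\mu=0$ for all $B$,*

$$\limsup_{n\to\infty}\ \inf_{B,\mu:\ B\mu=0,\ \|\mu\|^2=\Delta}E(\phi_n)\le\Phi\{(1-c)\delta-z_\alpha\}.$$

The oracle power here tends to $\Phi(\delta-z_\alpha)$. These models meet all our distributional assumptions, and $k\lambda_*^2=o(\Psi)$ when $p/n\to\infty$. Hence the range $k=o(n)$ in Theorems 2 and 3 cannot be enlarged.

## 5 Applications

### 5.1 Confidence region for $\mu$

Collect the vectors $\mu_0$ for which (6), applied to the $x_l-\mu_0$, does not reject. The transformations do not depend on $\mu_0$, so they are computed only once. Under (A-i), this region has coverage at least $1-\alpha$. With $\tilde T$, its coverage tends to $1-\alpha$ under (A-ii) and (A-v).

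### 5.2 Estimation of $\Delta_*$

Let $\hat K_{1*}=2q\hat\kappa^2/\{m^2n(n-1)\}$.

**Corollary 1** *Assume (A-i) to (A-iv), and use (5). If $K_{1*}=o(\Delta_*^2)$, then $\hat T/\Delta_*\to1$ in probability. If $\Delta_*^2=O(K_{1*})$, then $(\hat T-\Delta_*)/\hat K_{1*}^{1/2}$ converges in distribution to $N(0,1)$.*

### 5.3 Two-sample test with balanced samples

Suppose that two independent samples of size $n$ come from distributions that differ only in location. The differences $x_{1l}-x_{2l}$ then satisfy (A-i), however skewed the common distribution is. So Proposition 1 needs no distributional assumption in this problem, and Theorems 1 and 2 apply when their remaining conditions hold for the differences.

## Appendix 1

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive-semidefinite matrix $S$, $\|S\|_{(r)}$ is the sum of its $r$ largest eigenvalues. For an $m\times m$ matrix $G$, put

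$$g(G)=\kappa^2(\kappa^2I_m+GG^T)^{-1}G.$$

Let $\bar e_b$ be the mean of the $e_l$ in block $b$, and define

$$a(s)=\frac{\sum_{b\ne c}s_bs_c}{J(J-1)},\qquad T_*(s)=\frac{\sum_{b\ne c}s_bs_c\,\bar e_b^T\bar e_c}{J(J-1)} .$$

A *random sign vector* is uniform on $\{-1,1\}^J$ and independent of the data. It satisfies $E\{a(s)^2\}=2/\{J(J-1)\}$. Under (A-ii) and (5), we have $J\to\infty$, $Jm/n\to1$ and $J^2q/m\to0$.

### Empirical bounds

**Lemma 1** *Let $v_1,\ldots,v_m$ be independent copies of a vector $v$ with finite $S=E(vv^T)$. For $t>0$ and $r\ge1$,*

(i) $E\sup_{\|z\|\le1}\big|\sum_i(|z^Tv_i|-E|z^Tv|)\big|\le4\{m\operatorname{tr}(S)\}^{1/2}$;

(ii) $E\sup_{\|\xi\|_\infty\le1}\|\sum_i\xi_iv_i\|^2\le2m^2\|S\|+33m\operatorname{tr}(S)$;

(iii) $E\|m^{-1}\sum_iv_iv_i^T\|_{(r)}\le\|S\|_{(r)}+E(\|v\|^2-t)_++t(r/m)^{1/2}$.

*Proof.* Part (i) follows from symmetrization and contraction (Ledoux and Talagrand 1991).

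In (ii), the supremum of the norm equals $\Omega=\sup_{\|z\|\le1}\sum_i|z^Tv_i|$. By (i), $E\Omega\le m\|S\|^{1/2}+4\{m\operatorname{tr}(S)\}^{1/2}$. Deleting $v_i$ changes $\Omega$ by at most $\|v_i\|$, so the Efron–Stein inequality gives $\operatorname{Var}(\Omega)\le m\operatorname{tr}(S)$.

For (iii), split $v_iv_i^T$ into $\min(1,t/\|v_i\|^2)v_iv_i^T$ and a positive-semidefinite remainder of trace $(\|v_i\|^2-t)_+$. The average of the first parts has mean at most $S$. Its deviation from that mean has expected squared Frobenius norm at most $t^2/m$. Now use the subadditivity of the sum of the $r$ largest eigenvalues. ∎

### Estimation of $\Psi$

Let $N$ be the $m\times m$ matrix of inner products $e_l^Te_{l'}$ between two blocks. Let $N_0=U_0AV_0^T$.

**Lemma 2** *Assume $E(e_1)=0$, (A-ii) and (A-iii). Then $\hat\kappa=m\lambda_0\{1+o_P(1)\}$, and $E\|g(N)-N\|_F^2=o(m^2\Psi)$ uniformly in nonrandom $\kappa\ge m\lambda_0/2$.*

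*Proof.* By scaling, let $\Psi=1$. Put $u(t)=\sup_nE\{(e_1^Te_2)^2-t\}_+$, so that $u(t)\to0$ as $t\to\infty$. Write $N=E_1E_2^T$, where $E_b$ has rows $e_l^T$.

Apply Lemma 1(iii) to the columns of $m^{-1/2}N$, given $E_1$. Their second-moment matrix $E_1\Sigma_*E_1^T/m$ has the same nonzero eigenvalues as $m^{-1}\sum_l\Sigma_*^{1/2}e_le_l^T\Sigma_*^{1/2}$. Apply Lemma 1(iii) again, with $v=\Sigma_*^{1/2}e_1$. In the two applications, $\|v\|^2$ is an average or a conditional expectation of copies of $(e_1^Te_2)^2$. Jensen's inequality therefore gives

$$m^{-2}E\|NN^T\|_{(2q)}\le2q\lambda_*^2+2u(t)+2t(2q/m)^{1/2}.$$

Thus $\zeta=m^{-2}\|NN^T\|_{(2q)}$ satisfies $E\zeta\to0$. The average of the $\min(N_{ij}^2,t)$ has variance at most $2t^2/m$, so also $m^{-2}\|N\|_F^2\to1$ in probability.

The rows of $U_0A$ and $V_0A$ have covariance matrix $\Sigma_*$ and inherit (A-iii). Hence both facts hold for $N_0$ as well. Since $U_0V_0^T-N_0$ has rank at most $k\le q$,

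$$\|N_0\|_F^2-\|N_0N_0^T\|_{(2q)}\le\sum_{j>q}\sigma_j^2(U_0V_0^T)\le\|N_0\|_F^2 .$$

This proves the first claim.

For the second, $\sigma_j^2(N)\le m^2\zeta/q\le4\kappa^2\zeta$ when $j>q$. Hence

$$\|g(N)-N\|_F^2\le\sum_j\sigma_j^2(N)\min\{1,\sigma_j^2(N)/\kappa^2\}\le m^2\zeta+\|N\|_F^2\min(1,4\zeta).$$

The expectation is at most $m^2\{(1+4t)E\zeta+u(t)\}$. Let $n\to\infty$ and then $t\to\infty$. ∎

### Calibration by sign changes

**Lemma 3** *Assume $E(e_1)=0$, (A-ii) and (A-iii). Then $T_*(\mathbf 1)/K_{1*}^{1/2}$ converges in distribution to $N(0,1)$. Let $\theta\ge0$ be nonrandom, and suppose that statistics $T(s)$ satisfy*

$$T(s)=a(s)\theta+T_*(s)+o_P(K_{1*}^{1/2}+\theta) \tag{7}$$

*both for $s=\mathbf 1$ and for a random sign vector. Then the rule (6), applied to $T$, rejects with probability $\Phi(\theta/K_{1*}^{1/2}-z_\alpha)+o(1)$.*

*Proof.* We use Proposition 3.2 of de Jong (1987). It concerns $W=\sum_{i<j}W_{ij}$, where $W_{ij}=W_{ji}$ is a function of independent variables $e_i,e_j$ and has conditional mean zero given either one. It states that $W/\operatorname{Var}(W)^{1/2}$ is asymptotically standard normal if the sums, over distinct indices, of

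$$EW_{ij}^4,\qquad EW_{ij}^2W_{il}^2,\qquad EW_{ij}W_{jl}W_{lr}W_{ri}$$

are each $o\{\operatorname{Var}(W)^2\}$.

Let $\Psi=1$ and $H(e_1,e_2)=e_1^Te_2$. Let $H'$ be the doubly centered version of $H\,1(|H|\le n^{1/8})$. Then $|H'|\le4n^{1/8}$, and $E(H-H')^2\to0$ by (A-iii). The integral operator with kernel $H$ has norm $\lambda_*\to0$, so that with kernel $H'$ has norm $o(1)$. The expected product of $H'$ around a four-cycle is the trace of the fourth power of this operator, and is therefore $o(1)$.

Take bounded nonrandom weights $c_{ij}$ with $\sum_{i<j}c_{ij}^2\asymp n^2$, and put $W_{ij}=c_{ij}H'(e_i,e_j)$. The first two sums above are $O(n^{7/2})$ and the third is $o(n^4)$. Replacing $H'$ by $H$ changes $W$ by $o_P(n)$. So $\sum_{i<j}c_{ij}e_i^Te_j$, standardized, is asymptotically normal.

Let $s,s'$ be independent random sign vectors, and condition on them. For fixed $(t_0,t_1,t_2)\ne0$, use the weight $t_0+t_1s_bs_c+t_2s_b's_c'$ between blocks $b\ne c$, and zero elsewhere. The average squared weight between blocks tends in probability to $t_0^2+t_1^2+t_2^2$. By the Cramér–Wold device, $\{T_*(\mathbf 1),T_*(s),T_*(s')\}/K_{1*}^{1/2}$ converges to three independent standard normal variables.

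By passing to subsequences, assume that $\theta/K_{1*}^{1/2}\to\delta\in[0,\infty]$. Suppose first that $\delta<\infty$. As in Hoeffding (1952), the conditional probability $P\{T(s)\le yK_{1*}^{1/2}\mid\text{data}\}$ has mean tending to $\Phi(y)$ and second moment tending to $\Phi(y)^2$. It therefore tends to $\Phi(y)$ in probability, uniformly in $y$. Since $T(\mathbf 1)/K_{1*}^{1/2}$ converges to $N(\delta,1)$, the claim follows.

If $\delta=\infty$, then $T(\mathbf 1)/\theta\to1$ and $T(s)/\theta\to0$ in probability. The $p$-value in (6) has mean $P\{T(s)\ge T(\mathbf 1)\}\to0$. ∎

## Appendix 2

The letter $C$ denotes a constant that depends at most on $c_0$ and $C_0$. We write $(y_1;y_2)$ for a stacked vector and $\mathrm i$ for the imaginary unit. The superscript $T$ denotes transposition without conjugation, and the superscript $*$ denotes the conjugate transpose.

For a real $m\times m$ matrix $G$, put $P=(\kappa^2I+GG^T)^{-1}$, $Q=(\kappa^2I+G^TG)^{-1}$ and

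$$\mathcal G=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad R=(\mathcal G-\mathrm i\kappa I)^{-1}=\begin{pmatrix}\mathrm i\kappa P&PG\\G^TP&\mathrm i\kappa Q\end{pmatrix}. \tag{8}$$

Then $R^T=R$ and $\|R\|\le1/\kappa$. If $G=UV^T$, then

$$x^T\hat A(U,V)x'=x^Tx'-(0;Vx)^TR\,(Ux';0). \tag{9}$$

For arbitrary $y,y',\varphi,\varphi'\in\mathbb C^{2m}$, put $d=y-(\mathcal G-\mathrm i\kappa I)\varphi$, and define $d'$ likewise. Expanding gives

$$Ry=\varphi+Rd,\qquad y^TRy'=y^T\varphi'+\varphi^Ty'-\varphi^T(\mathcal G-\mathrm i\kappa I)\varphi'+d^TRd'. \tag{10}$$

### Proof of Proposition 1

Under $H_0$ and (A-i), multiplying each block $b$ by a sign $s_b'$ preserves the law of the data. It leaves $\hat\kappa$, $\hat B$ and every $\hat A(U_b,U_c)$ unchanged. It therefore maps $\hat T(s)$ to $\hat T(ss')$, where the product is coordinatewise. So the rejection probability equals the expected fraction of the $2^J$ sign-changed data sets that lead to rejection. By (6), this fraction is at most $\alpha$. The same argument applies to $\tilde T$. ∎

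### A finite-sample expansion

**Lemma 4** *Assume (A-i) and (3). Let $\kappa=m\lambda$ be nonrandom, let $\tau\in(0,1/2]$, and put*

$$\gamma=\eta^2\Big(\lambda+\frac{\lambda_*^2+\Psi/m}{\lambda}\Big)+\frac{\lambda_*}{\lambda}\Delta_*,\qquad \chi^2=k\lambda^2+\frac{E\|g(N)-N\|_F^2}{m^2}.$$

*There is an event $\mathcal A$ with*

$$P(\mathcal A^c)\le C\Big\{\frac{J^2(k+\Psi/\lambda^2)}{m\tau}+J\Big(\frac km\Big)^{1/2}\Big\}$$

*such that, for every $s\in\{-1,1\}^J$,*

$$E\big\{|\hat T(s)-a(s)\Delta_*-T_*(s)|\,1_{\mathcal A}\big\}\le C\Big(\frac{\chi+\tau\Psi^{1/2}+\lambda}{Jm}+\gamma\Big).$$

*Proof.* Let $W_b=F_b+E_b$ be the matrix with rows $\varepsilon_l^T=f_l^T+e_l^T$ in block $b$, and let $\bar\varepsilon_b=\bar x_b-\mu$. Steps 1 to 3 concern blocks 1 and 2. Write $\hat A=\hat A(U_1,U_2)$, and use the notation (8) for the *uncentered* noise matrix

$$G=W_1W_2^T=F_1F_2^T+N .$$

*Step 1: exact formulas.* Let $u=m^{-1/2}(1,\ldots,1)^T\in\mathbb R^m$ and

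$$\mathcal U=\begin{pmatrix}u&0\\0&u\end{pmatrix},\qquad Y=\begin{pmatrix}0&W_1\mu\\W_2\mu&0\end{pmatrix},\qquad M=\mathcal U^TR\,\mathcal U,\qquad Z=m^{1/2}\mathcal U^TRY .$$

Put $w=u^Tg(G)u$, $\pi_1=\kappa^2u^TPu$, $\pi_2=\kappa^2u^TQu$ and $\omega=\pi_1\pi_2+w^2/\kappa^2$. Then $\pi_1,\pi_2\in(0,1]$ and $|w|\le\kappa/2$. By (8),

$$M^{-1}=\frac1\omega\begin{pmatrix}-\mathrm i\kappa\pi_2&w\\w&-\mathrm i\kappa\pi_1\end{pmatrix},\qquad \|M^{-1}\|\le\frac{2\kappa}\omega. \tag{11}$$

The projection $\Pi=I-\mathcal U\mathcal U^T$ centers both blocks, so $\Pi\mathcal G\Pi$ has off-diagonal block $U_1U_2^T$. Block inversion gives

$$\tilde R:=\Pi(\Pi\mathcal G\Pi-\mathrm i\kappa I)^{-1}\Pi=R-R\,\mathcal UM^{-1}\mathcal U^TR .$$

Since $\tilde R\,\mathcal U=0$, it follows that

$$\tilde R\mathcal G\mathcal U=\mathcal U-R\,\mathcal UM^{-1},\qquad \mathcal U^T\mathcal G\mathcal U-\mathcal U^T\mathcal G\tilde R\mathcal G\mathcal U=M^{-1}+\mathrm i\kappa I_2. \tag{12}$$

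The columns of $\Pi\mathcal G\mathcal U$ are $m^{1/2}(0;U_2\bar\varepsilon_1)$ and $m^{1/2}(U_1\bar\varepsilon_2;0)$. Those of $\Pi Y$ are $(0;U_2\mu)$ and $(U_1\mu;0)$. Applying (9) to $(U_1,U_2)$, we obtain

$$\begin{aligned}
\bar\varepsilon_1^T\hat A\bar\varepsilon_2&=w/(m\omega),\\
\mu^T\hat A\bar\varepsilon_2&=(Z^TM^{-1})_{12}/m,\\
\mu^T\hat A\mu&=\|\mu\|^2-(Y^TRY)_{12}+(Z^TM^{-1}Z)_{12}/m .
\end{aligned} \tag{13}$$

In the second equation of (12), the $(1,1)$ entry on the left is $-\mathrm i\kappa$ times a nonnegative number. Thus $\omega\le\pi_2$, and

$$0\le1-\omega\le(1-\pi_1)+(1-\pi_2).$$

*Step 2: the noise.* Change the signs of the $2m$ individual vectors $\varepsilon_l$ according to a diagonal sign matrix $S=\operatorname{diag}(S_1,S_2)$. By (A-i), this preserves their joint law. It acts by

$$R\mapsto SRS,\qquad RY\mapsto SRY,\qquad g(G)-N\mapsto S_1\{g(G)-N\}S_2 .$$

Averaging over $S$ shows that $E(1-\pi_1)$ and $E(1-\pi_2)$ both equal $m^{-1}E\sum_j\sigma_j^2(G)/\{\kappa^2+\sigma_j^2(G)\}$. Since $\sigma_{j+k}(G)\le\sigma_j(N)$ and $E\|N\|_F^2=m^2\Psi$,

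$$E(1-\omega)\le2(k+\Psi/\lambda^2)/m. \tag{14}$$

The same averaging gives $E(w-u^TNu)^2=E\|g(G)-N\|_F^2/m^2$. The resolvents (8) of $G$ and $N$ differ by a matrix of rank at most $2k$ and norm at most $2/\kappa$. Comparing their off-diagonal blocks gives

$$\|g(G)-g(N)\|_F^2\le4k\kappa^2,$$

whatever the values of $F_1$ and $F_2$. Hence $E(w-u^TNu)^2\le8\chi^2$. Also, $u^TNu=m\bar e_1^T\bar e_2$ has second moment $\Psi$. By (13),

$$E\big\{(\bar\varepsilon_1^T\hat A\bar\varepsilon_2-\bar e_1^T\bar e_2)^2\,1(\omega\ge1-\tau)\big\}\le C(\chi^2+\tau^2\Psi)/m^2. \tag{15}$$

*Step 3: the mean.* Let $\mathcal B_b$ be the event that, for every $z\in\mathcal L$, at least $c_0m/2$ members of block $b$ satisfy $\eta|z^Tf_l|\ge|z^T\mu|$. This event is invariant under sign changes.

The sets involved are unions of two half-spaces of $\mathcal L$, and form a class of Vapnik–Chervonenkis dimension at most $Ck$. The expected uniform deviation of empirical frequencies over such a class is at most $C(k/m)^{1/2}$ (Vershynin 2018, Sect. 8.3). By (3), $P(\mathcal B_b^c)\le C(k/m)^{1/2}$.

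On $\mathcal B_b$, the support function of the convex set $\{F_b^T\xi:\|\xi\|_\infty\le2\eta/(c_0m)\}$ is at least $|z^T\mu|$ at every $z\in\mathcal L$. So there is a vector $\xi_b$ with

$$F_b^T\xi_b=(I_p-A)\mu,\qquad \|\xi_b\|_\infty\le2\eta/(c_0m).$$

Take the one of smallest Euclidean norm, and put $\xi_b=0$ off $\mathcal B_b$. The vector $\rho_b=\mu_*-E_b^T\xi_b\in\mathcal L^\perp$ depends on block $b$ only, and equals $\mu-W_b^T\xi_b$ on $\mathcal B_b$. By independence of the blocks and Lemma 1(ii) with $v=\Sigma_*^{1/2}e_1$,

$$E\|E_2\rho_1\|^2=mE\|\Sigma_*^{1/2}\rho_1\|^2\le Cm\{\lambda_*\Delta_*+\eta^2(\lambda_*^2+\Psi/m)\}.$$

Consequently,

$$D=\kappa(\|\xi_1\|^2+\|\xi_2\|^2)+\kappa^{-1}\big(\|E_2\rho_1\|^2+\|E_1\rho_2\|^2+\|E_1\mu_*\|^2\big)$$

satisfies $E(D)\le C\gamma$.

On $\mathcal B=\mathcal B_1\cap\mathcal B_2$, apply (10) to the two columns of $Y$, with $\varphi=(\xi_1;0)$ and $\varphi'=(0;\xi_2)$. The residuals are $d=(\mathrm i\kappa\xi_1;E_2\rho_1)$ and $d'=(E_1\rho_2;\mathrm i\kappa\xi_2)$. We obtain

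$$\|RY\|_F^2\le CD/\kappa,\qquad \|\mu\|^2-(Y^TRY)_{12}=\rho_1^T\rho_2-d^TRd' .$$

Here $\rho_1^T\rho_2=\Delta_*-\xi_1^TE_1\mu_*-\xi_2^TE_2\rho_1$, so the second expression differs from $\Delta_*$ by at most $CD$. Averaging over signs as in Step 2 gives

$$E(\|Z\|_F^21_{\mathcal B})=E(\|RY\|_F^21_{\mathcal B})\le C\gamma/\kappa.$$

With $\mathcal B'=\mathcal B\cap\{\omega\ge1/2\}$, formulas (11) and (13) now yield

$$E\{(\mu^T\hat A\bar\varepsilon_2)^21_{\mathcal B'}\}\le C\lambda\gamma/m,\qquad E\{|\mu^T\hat A\mu-\Delta_*|1_{\mathcal B'}\}\le C\gamma. \tag{16}$$

*Step 4: summation over pairs.* Let $\mathcal A$ be the event that every $\mathcal B_b$ occurs and that $\omega\ge1-\tau$ for every pair of blocks. The bound on $P(\mathcal A^c)$ follows from (14) and Step 3.

Write $\hat A_{bc}=\hat A(U_b,U_c)=\hat A_{cb}^T$. The error $\hat T(s)-a(s)\Delta_*-T_*(s)$ is the average over $b\ne c$ of $s_bs_c$ times

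$$(\bar\varepsilon_b^T\hat A_{bc}\bar\varepsilon_c-\bar e_b^T\bar e_c)+2\mu^T\hat A_{bc}\bar\varepsilon_c+(\mu^T\hat A_{bc}\mu-\Delta_*).$$

Negating the noise in a whole block preserves $\mathcal A$ and every $\hat A_{bc}$. After multiplication by $1_{\mathcal A}$, the first terms are therefore orthogonal for distinct pairs $\{b,c\}$, and the second terms are orthogonal for distinct $c$. By (15) and (16), the three averages have $L^1$ norms on $\mathcal A$ at most

$$C(\chi+\tau\Psi^{1/2})/(Jm),\qquad C\{\lambda\gamma/(Jm)\}^{1/2},\qquad C\gamma .$$

The middle bound is at most $C\{\lambda/(Jm)+\gamma\}$. ∎

### Proof of Theorem 1

Take $C_1\ge1$, $\lambda=C_1(\psi/k)^{1/2}$ and $\tau=1/2$ in Lemma 4. For $c_1$ small in terms of $J$, we have $k\le m$ and $Jm\ge n/6$. Since $\|g(N)-N\|_F\le\|N\|_F$,

$$\chi^2\le2C_1^2\psi,\qquad \Psi/\lambda^2\le k,\qquad \gamma\le(3C_1c_1+1/C_1)\Delta_* .$$

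Also, $E|T_*(s)|\le2\psi^{1/2}/(Jm)$.

Let $s$ be a random sign vector. We have $\hat T(s)<\hat T(\mathbf 1)$ whenever $a(s)\le1/2$ and both $|\hat T(s)-a(s)\Delta_*|$ and $|\hat T(\mathbf 1)-\Delta_*|$ are below $\Delta_*/4$. By Markov's inequality,

$$P\{\hat T(s)\ge\hat T(\mathbf 1)\}\le\frac8{J(J-1)}+C\Big\{\frac1{C_1}+C_1c_1+J^3c_1+(J^3c_1)^{1/2}+\frac{C_1}{C_2}\Big\}.$$

Choose $J$, $C_1$, $c_1$ and $C_2$, in this order, so that the right side is at most $\alpha\beta$. The left side is the mean of the $p$-value in (6). That $p$-value therefore exceeds $\alpha$ with probability at most $\beta$. ∎

### Proofs of Theorem 2 and Corollary 1

Condition on the pilot sample. By Lemma 2, $\lambda=\hat\kappa/m$ lies in $[\lambda_0/2,2\lambda_0]$ with probability tending to one. Uniformly over this interval, (A-ii), (A-iv) and Lemma 2 give

$$\chi^2=o(\Psi),\qquad \lambda^2=o(\Psi),\qquad \gamma=o(\Delta_*+K_{1*}^{1/2}),\qquad k+\Psi/\lambda^2=O(q).$$

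Take $\tau=(J^2q/m)^{1/2}\to0$ in Lemma 4. Then $P(\mathcal A^c)\to0$, and (7) holds for $\hat T$ with $\theta=\Delta_*$. Lemma 3 gives the size and the power.

Next, write $T_{DT}=\Delta_*+2n^{-1}\sum_l\mu_*^Te_l+T_0$, where $T_0$ averages $e_l^Te_{l'}$ over all pairs $l\ne l'$. The linear term has variance at most $4\lambda_*\Delta_*/n=o(K_{1*}^{1/2}\Delta_*)$. The statistic $T_*(\mathbf 1)$ averages the same uncorrelated terms as $T_0$ over a fraction $1-o(1)$ of the pairs. So $E\{T_0-T_*(\mathbf 1)\}^2=o(K_{1*})$, which completes the proof of Theorem 2.

Corollary 1 follows from (7) and Lemmas 2 and 3. ∎

### Proof of Theorem 3

By (A-v) and the Cauchy–Schwarz inequality, for fixed complex matrices $H_1,H_2$,

$$E(\|H_1\varepsilon\|^2\|H_2\varepsilon\|^2)\le C_0\operatorname{tr}(H_1\Sigma H_1^*)\operatorname{tr}(H_2\Sigma H_2^*). \tag{17}$$

Hence $E(e_1^Te_2)^4\le C_0E(e_1^T\Sigma_*e_1)^2\le C_0^2\Psi^2$, so (A-iii) holds. The pilot rows have covariance matrix $\Sigma$ and satisfy (A-v) with the same $C_0$. By Lemma 2, $\kappa/\kappa_0\to1$ in probability, where $\kappa_0=m\lambda_0$.

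In this proof, write $U=U_0=F_1+E_1$ and $V=V_0=F_2+E_2$, where $E_1=UA$ and $E_2=VA$. Put $N=E_1E_2^T$, and use (8) with $G=UV^T$. Define a complex symmetric matrix $\mathcal C$ by

$$x^T\mathcal Cx'=x^Tx'-\tfrac12(Ux;Vx)^TR\,(Ux';Vx').$$

Then $\hat B=\operatorname{Re}\{(1+\mathrm i)\mathcal C\}$. For $x$ and any $\varphi=(\varphi_1;\varphi_2)$, put

$$\rho_1=x-U^T\varphi_1,\qquad \rho_2=x-V^T\varphi_2,\qquad d=(U\rho_2+\mathrm i\kappa\varphi_1;\ V\rho_1+\mathrm i\kappa\varphi_2).$$

With primes denoting the same quantities for $x'$ and $\varphi'$, (10) becomes

$$2x^T\mathcal Cx'=\rho_1^T\rho_2'+\rho_2^T\rho_1'-\mathrm i\kappa\varphi^T\varphi'-d^TRd'. \tag{18}$$

*Step 1: representing vectors of $\mathcal L$.* Let $H_0=\sum_{j\le k}\lambda_j^{-1/2}h_jh_j^T$. For a pilot row $y$ and a unit vector $z\in\mathcal L$, Hölder's inequality gives $E|z^TH_0y|\ge C_0^{-1/2}$. By Lemma 1(i) and $k=o(m)$, with probability tending to one,

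$$\|F_bz\|_1\ge m\|\Sigma^{1/2}z\|/C\quad\text{for all }z\in\mathcal L,\ b=1,2.$$

We work on this event. It has two consequences.

- By duality, every $y\in\mathcal L$ equals $F_b^T\xi$ for some $\xi$ with $\|\xi\|_\infty\le C\|H_0y\|/m$. This extends to complex $y$ through its real and imaginary parts.
- Let $D_b=F_b(F_b^TF_b)^+$, where $+$ denotes the Moore–Penrose inverse. Then $F_b^TD_b=I_p-A$. By the Cauchy–Schwarz inequality, $D_b\Sigma D_b^T$ has norm at most $C/m$, and its rank is $k$.

*Step 2: the noise.* In (18), take $\varphi=(D_1x;D_2x)$, and likewise for $x'$. Then $\rho_b=Ax-E_b^TD_bx$, and

$$d=(E_1x-ND_2x+\mathrm i\kappa D_1x;\ E_2x-N^TD_1x+\mathrm i\kappa D_2x).$$

Therefore $x^T(\mathcal C-A)x'=z(x)^T\Upsilon z(x')$ for a matrix $\Upsilon$ with $\|\Upsilon\|\le C$, where

$$z(x)=\kappa^{-1/2}(\kappa D_1x;\ \kappa D_2x;\ E_1x;\ E_2x;\ N^TD_1x;\ ND_2x).$$

Let $\Gamma$ be the covariance matrix of $z(\varepsilon)$ given the pilot sample, for $\varepsilon$ independent of it. Its Frobenius norm is at most the sum of those of its six diagonal blocks. Thus

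$$\|\Gamma\|_F\le C\Big\{\frac{\kappa k^{1/2}}m+\frac{\sum_b\|E_b\Sigma_*E_b^T\|_F}{\kappa}+\frac{\|N^TN\|_F}{m\kappa}\Big\}.$$

Expand the squared norms, and use (17) and $\operatorname{tr}(\Sigma_*^4)\le\lambda_*^2\Psi$.For the middle term, $E\|E_b\Sigma_*E_b^T\|_F^2\le m^2\lambda_*^2\Psi+C_0m\Psi^2$.

For the last term, $E\|N^TN\|_F^2\le m^4\lambda_*^2\Psi+2C_0^2m^3\Psi^2$.

It follows that

$$\|\Gamma\|_F^2=O_P(k\Psi/q+q\lambda_*^2+q\Psi/m)=o_P(\Psi).$$

The conditional second moment of $|z(\varepsilon_1)^T\Upsilon z(\varepsilon_2)|$, for two observations outside the pilot sample, is at most $C\|\Gamma\|_F^2$. Hence

$$\|\Sigma^{1/2}(\hat B-A)\Sigma^{1/2}\|_F^2=o_P(\Psi). \tag{19}$$

*Step 3: the signal.* Let $\mu\ne0$, $\nu=(m\Sigma-\mathrm i\kappa_0I_p)^{-1}\mu$ and $v^2=\nu^*\Sigma\nu$. Then

$$\Theta=\kappa_0^2\|\nu\|^2+\kappa_0mv^2=\operatorname{Re}\{(1+\mathrm i)(-\mathrm i\kappa_0\mu^T\nu)\}.$$

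Put $\zeta_1=(U^TU-m\Sigma)\nu$. By (17), for any matrix $H$ independent of $U$,

$$E(\|H\zeta_1\|^2\mid H)\le C_0mv^2\operatorname{tr}(H\Sigma H^*). \tag{20}$$

Taking $H=H_0$ and using Step 1, we find $\xi_1$, depending only on $U$, with

$$F_1^T\xi_1=-(I_p-A)\zeta_1,\qquad \|\xi_1\|_\infty=O_P\{v(k/m)^{1/2}\}.$$

Put $r_1=A\zeta_1+E_1^T\xi_1$. By (20) and Lemma 1(ii),

$$\|\Sigma^{1/2}r_1\|^2=O_P\{v^2(m\Psi+km\lambda_*^2+k\Psi)\}=o_P(\kappa_0^2v^2).$$

Define $\zeta_2,\xi_2,r_2$ in the same way from $V$. By independence, $\|Vr_1\|^2+\|Ur_2\|^2=o_P(m\kappa_0^2v^2)$.

For $x=\mu$, choose $\varphi=(U\nu+\xi_1;V\nu+\xi_2)$. Then $\rho_b=-\mathrm i\kappa_0\nu-r_b$. The first block of $d$ is $\mathrm i(\kappa-\kappa_0)U\nu-Ur_2+\mathrm i\kappa\xi_1$, and the second is analogous. Since $\|U\nu\|^2=O_P(mv^2)$ and $\|\xi_b\|^2=O_P(kv^2)$,

$$\|d\|^2=o_P(\kappa_0\Theta),\qquad \|\varphi\|^2=O_P(mv^2),\qquad \varphi^T\varphi=2m\nu^T\Sigma\nu+o_P(mv^2).$$

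The last relation uses (20) with $H=\nu^T$. Further applications of (20) give

$$\nu^Tr_1=(A\nu)^T\zeta_1+(E_1\nu)^T\xi_1=o_P(mv^2),\qquad r_1^Tr_2=\zeta_1^Tr_2+\xi_1^TUr_2=o_P(\kappa_0mv^2),$$

and likewise $\nu^Tr_2=o_P(mv^2)$. Substituting in (18),

$$\mu^T\mathcal C\mu=-\kappa_0^2\nu^T\nu-\mathrm i\kappa_0m\nu^T\Sigma\nu+o_P(\Theta)=-\mathrm i\kappa_0\mu^T\nu+o_P(\Theta).$$

Hence

$$\mu^T\hat B\mu=\Theta\{1+o_P(1)\}. \tag{21}$$

*Step 4: the cross term.* In (18), take $x=\mu$ with $\varphi$ as in Step 3. Take $x'=\varepsilon$, independent of the pilot sample, with $\varphi'$ as in Step 2. Then

$$\rho_1^T\rho_2'=(A\rho_1)^T\varepsilon-(VA\rho_1)^TD_2\varepsilon .$$

The vector $A\rho_1$ depends only on $U$, and $\|\Sigma^{1/2}A\rho_1\|^2=O_P(\kappa_0^2v^2)$. So $\|VA\rho_1\|^2=O_P(m\kappa_0^2v^2)$.

By Step 1, the conditional second moments of $\rho_1^T\rho_2'$, $\rho_2^T\rho_1'$ and $\kappa\varphi^T\varphi'$ are all $O_P(\kappa_0^2v^2)=O_P(\lambda_0\Theta)$. That of $d^TRd'$ is at most $C\|d\|^2\|\Gamma\|/\kappa$. Since $\lambda_0=o(\Psi^{1/2})$,

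$$\mu^T\hat B\Sigma\hat B\mu=o_P(\Theta\Psi^{1/2}). \tag{22}$$

*Step 5: conclusion.* Given the pilot sample and $s$, the statistic $\tilde T(s)-T_*(s)$ has mean $a(s)\mu^T\hat B\mu$. Its variance is at most

$$\frac{2\|\Sigma^{1/2}(\hat B-A)\Sigma^{1/2}\|_F^2}{J(J-1)m^2}+\frac{4\mu^T\hat B\Sigma\hat B\mu}{Jm}.$$

By (19), (21) and (22), relation (7) holds for $\tilde T$ with $\theta=\Theta$. When $\mu=0$, only (19) is needed. Lemma 3 gives the size and the power.

Finally, $\lambda_j\le\lambda_0$ for all $j>k$ when $n$ is large. The corresponding weights in $\Theta$ are then at least one, so $\Theta\ge\Delta_*$. The finite-sample claim was shown in the proof of Proposition 1. ∎

### Proof of Theorem 4

Write the $n\times p$ data matrix as $X=1_n\mu^T+FB+E$, where $F$ and $E$ are independent standard Gaussian matrices of sizes $n\times k$ and $n\times p$. We reveal $F$ to the test.

Use the prior $B=t\,[0,B_0]\,O$ and $\mu=\theta O^T(1,0,\ldots,0)^T$. Here $O$ is a Haar orthogonal matrix, $B_0$ is an independent $k\times(p-1)$ standard Gaussian matrix, and $\theta$ is $0$ under $H_0$ and $\Delta^{1/2}$ under $H_1$. Then $B\mu=0$.

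Let $\Omega_t=I_n+t^2FF^T$. Given $F$, the matrix $\Omega_t^{-1/2}X$ has the law of $[v_t,Z]\,O$, where

$$v_t=\Omega_t^{-1/2}(\theta1_n+y),$$

and $y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(p-1)}$ are independent and standard Gaussian. This law is invariant under right rotations, so it is determined by the law of $ZZ^T+v_tv_t^T$.

Fix $n$ and let $t\to\infty$. Then $v_t\to v=\Pi(\theta1_n+y)$, where $\Pi$ projects onto the orthogonal complement of the columns of $F$. Since $p-1\ge n$, the matrix $ZZ^T$ has a density, so translation of its law is continuous in total variation. Under both hypotheses, the law of $(F,\Omega_t^{-1/2}X)$ therefore converges in total variation to that of $(F,[v,Z]O)$. The infimum in the theorem is at most the best level-$\alpha$ power in this limiting experiment.

Rotate the rows of $[v,Z]O$ so that the first $k$ correspond to the column space of $F$ and row $k+1$ corresponds to $\Pi1_n$. The law of the first $k$ rows does not depend on $\theta$. Given them, $o=O^T(1,0,\ldots,0)^T$ is uniform on the unit sphere of their $(p-k)$-dimensional orthogonal complement. Row $k+1$ is $N_p(\theta\|\Pi1_n\|o,I_p)$, and the other rows are independent noise.

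By the Neyman–Pearson lemma, the best conditional test at any level is a chi-squared test with $p-k$ degrees of freedom and noncentrality $\Delta\|\Pi1_n\|^2$. Its power is concave in the level and increasing in the noncentrality. Jensen's inequality thus bounds the overall power, for any $b>0$, by

$$P\{\chi^2_{p-k}(bn\Delta)>\chi^2_{p-k,\alpha}\}+P(\|\Pi1_n\|^2>bn),$$

where $\chi^2_{p-k,\alpha}$ is the upper $\alpha$ point of the central distribution.

The ratio $\|\Pi1_n\|^2/n$ has the beta distribution with parameters $(n-k)/2$ and $k/2$, and so tends to $1-c$. For $b>1-c$, the bound therefore tends to $\Phi(b\delta-z_\alpha)$. Let $b\downarrow1-c$. ∎

## References

Aoshima, M., & Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica*, 28, 43–62.

Bahadur, R. R., & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, 27, 1115–1122.

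Bai, Z., & Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. *Statistica Sinica*, 6, 311–329.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 577–606.

Canay, I. A., Romano, J. P., & Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, 85, 1013–1030.

Chen, S. X., & Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics*, 38, 808–835.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

Eaton, M. L., & Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *Journal of the American Statistical Association*, 65, 702–711.

Goreinov, S. A., Tyrtyshnikov, E. E., & Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1–21.

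Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics*, 23, 169–192.

Ishii, A., Yata, K., & Aoshima, M. (2019). Inference on high-dimensional mean vectors under the strongly spiked eigenvalue model. *Japanese Journal of Statistics and Data Science*, 2, 105–128.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Li, H., Aue, A., Paul, D., Peng, J., & Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *The Annals of Statistics*, 48, 1815–1847.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62, Article 21.

Robinson, B. D., & Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. *arXiv preprint*, arXiv:2502.02006.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

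Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? *arXiv preprint*, arXiv:2612.45183.

Wang, R., & Xu, X. (2018). On two-sample mean tests under spiked covariances. *Journal of Multivariate Analysis*, 167, 225–249.

Yata, K., & Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis*, 101, 2060–2077.
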